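# Sharp Bounds on the Number of Criteria for Cone Saddle Points under Strictly Efficient or Continuous Replies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the single-valuedness of the reply multifunction can be relaxed in Kimura's existence theorem for weak cone saddle points. Let the payoffs lie in a nonzero normed space $Z$ ordered by a closed solid pointed convex cone. We consider problems with compact strategy sets whose continuous payoff is cone convex and continuously differentiable in the first variable; no concavity is assumed. Strict efficiency of all weakly efficient replies guarantees a saddle point if and only if $\dim Z\le 2$. Continuity of the reply multifunction guarantees one if and only if $\dim Z=1$. Section 1 describes the background, and Section 2 fixes the terminology. Section 3 contains the existence results, including one for finite sets of strictly efficient replies in any dimension. Section 4 constructs the counterexamples and shows that, for polyhedral cones of dimension at least three, "finite" cannot be replaced by "countable".

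2020 Mathematics Subject Classification: Primary 90C29; Secondary 49J35, 49J40.
Keywords: weak cone saddle points, strict efficiency, proper efficiency, continuous multifunctions, cone invexity.

## 1 Introduction

Existence theorems for cone saddle points usually rest on scalarization or on a fixed point theorem; see [9, 14]. Kazmi and Khan [5] and Kimura and Tanaka [7] used vector variational inequalities to treat payoffs that are convex in the minimizing variable and need not be concave in the other. Kimura [6] extended this approach to cone invex functions. He also showed by an example that some condition is needed on the set $T(x)$ of weakly efficient replies to $x$. In that example $T$ jumps. His remedy, condition (iv) of [6, Theorem 3.3], holds in particular when $T$ is single-valued [6, Corollary 3.5].

For scalar payoffs, uniqueness of the optimal reply is a well-established substitute for concavity; see Mosconi [8] and, for very general forms, Ricceri [11, Theorems 1.1 and 1.2]. For vector payoffs, single-valuedness of $T$ asks for one reply that is best in all criteria at once. The usual counterpart of uniqueness in vector optimization is much weaker: each weakly efficient reply is *strictly efficient*, meaning that no other strategy is at least as good. Weaker still is continuity of $T$. We determine, for every closed solid pointed convex cone, whether these conditions can replace (iv) in cone convex problems. The first can exactly when there are at most two criteria, and the second exactly when there is one.

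The main contribution is the construction of the counterexamples. To our knowledge, no earlier example of nonexistence in this setting has a continuous reply multifunction. Continuous multifunctions of a disc without fixed points go back to Strother [13] and O'Neill [10], but they do not answer the question, because the replies of a convex problem cannot be prescribed freely. For instance, such multifunctions can be finite-valued, whereas a convex problem with finite sets of strictly efficient replies always has a solution (Theorem 3.3).

## 2 Preliminaries and terminology

Throughout, $X$, $Y$ and $Z\ne\{0\}$ are real normed spaces, and $C\subset Z$ is a **closed** pointed convex cone with nonempty interior. We write $z\le z'$ if $z'-z\in C$, and $z<z'$ if $z'-z\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$ and a continuous linear functional $\ell$ with $\ell\ge0$ on $C$ and $\ell(e)=1$. Note that $z>0$ if and only if $z\ge te$ for some $t>0$, and that $\pm z\le \mathrm{const}\,\|z\|e$ for all $z$.

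Let $K\subset X$ be nonempty, closed and convex, and let $E\subset Y$ be nonempty and compact. Let $F:X\times E\to Z$ be continuous on $K\times E$ and have there a Fréchet derivative $F'$ in the first variable. The set of *replies* to $x\in K$ is
$$T(x):=\{y\in E:\text{ no } v\in E\text{ satisfies }F(x,y)<F(x,v)\}.$$
The graph $\Gamma$ of $T$ is closed [6, Lemma 2.2]. A *weak $C$-saddle point* is a solution of the problem

(P) find $(x_0,y_0)\in\Gamma$ such that no $u\in K$ satisfies $F(u,y_0)<F(x_0,y_0)$.

**Definition 2.1.** Hypothesis (H) holds if there is $\eta:K\times K\to X$ such that
$$F(u,y)-F(x,y)\ge F'(x,y)\eta(u,x)\qquad(u,x\in K,\ y\in E)\tag{1}$$
and the following conditions, numbered as in [6], are satisfied:

(i) $\{u\in K:F'(x,y)\eta(u,x)\le z\}$ is convex for all $x\in K$, $y\in E$, $z\in Z$;

(ii) $(x,y)\mapsto F'(x,y)\eta(u,x)$ is continuous on $K\times E$ for each $u\in K$;

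(iii) $\eta(x,x)=0$ for each $x\in K$;

(v) there are a compact set $B\subset X$ and $\hat x\in B\cap K$ such that $F'(x,y)\eta(\hat x,x)<0$ whenever $(x,y)\in\Gamma$ and $x\notin B$.

Kimura's theorem solves (P) under (H) and the further condition

(iv) for all $u,x\in K$, the inequality $F'(x,y)\eta(u,x)<0$ holds either for every $y\in T(x)$ or for none.

**Definition 2.2.** We call (P) a *convex problem* if $K$ is compact, $F'$ is continuous on $K\times E$, and each $F(\cdot,y)$ is $C$-convex on $K$, that is, convex with respect to $\le$.

A convex problem satisfies (H) with $\eta(u,x)=u-x$ and $B=K$.

**Definition 2.3.** A reply $y\in T(x)$ is *strict* if $F(x,y)\le F(x,v)$ with $v\in E$ implies $v=y$. It is *proper* if there is $M>0$ such that, for all $v\in E$ and $t\ge0$,
$$F(x,v)-F(x,y)\ge-te\quad\Longrightarrow\quad F(x,v)-F(x,y)\le Mte .$$
Condition (S) holds if every reply to every $x\in K$ is strict.

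For $C=\mathbb R^m_+$, properness is proper efficiency in the sense of Geoffrion [4]. In general it is an order form of super efficiency [1].

*Remark 1.* If $y\in T(x)$ and $F(x,y)\le F(x,v)$, then $v\in T(x)$. Hence single-valuedness of $T$ implies (S). For $\dim Z=1$ the two conditions are equivalent.

Since $\Gamma$ is closed and $E$ is compact, $T$ is upper semicontinuous. Thus $T$ is continuous exactly when it is lower semicontinuous. The next lemma is a standard stability argument; compare [12, 15].

**Lemma 2.4.** *For each $(x,v)\in K\times E$ there is $y\in T(x)$ with $F(x,v)\le F(x,y)$. If (S) holds, $x_n\to x$ in $K$ and $y\in T(x)$, then there are $y_n\in T(x_n)$ with $F(x_n,y)\le F(x_n,y_n)$ and $y_n\to y$. In particular, (S) implies that $T$ is continuous.*

*Proof.* For the first assertion, maximize $\ell(F(x,\cdot))$ over the compact set $\{y\in E:F(x,v)\le F(x,y)\}$. Apply this to $(x_n,y)$ to obtain $y_n$. Each cluster point $y'$ of $(y_n)$ satisfies $F(x,y)\le F(x,y')$, so $y'=y$. □

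## 3 Existence results for cone saddle points

As in [6], we use Fan's lemma.

**Lemma 3.1.** ([3].) *Let $G(u)$, $u\in K$, be closed subsets of $X$, one of which is compact. If $\operatorname{conv}\{u_1,\dots,u_n\}\subset\bigcup_iG(u_i)$ for all finite families $u_1,\dots,u_n\in K$, then $\bigcap_{u\in K}G(u)\neq\emptyset$.*

**Theorem 3.2.** *If $\dim Z\le2$ and (H) and (S) hold, then (P) has a solution.*

*Proof.* Write $C=\{\ell_1\ge0,\ \ell_2\ge0\}$ with nonzero linear functionals $\ell_1,\ell_2$, which coincide if $\dim Z=1$. Every maximizer of $\ell_1(F(x,\cdot))$ on $E$ belongs to $T(x)$, and the payoffs of any two maximizers are comparable. By (S) there is exactly one maximizer $y(x)$. It depends continuously on $x$ because $E$ is compact.

We now apply the argument of [6] to this selection. Put $\Psi(u,x):=F'(x,y(x))\eta(u,x)$ and $G(u):=\{x\in K:\Psi(u,x)\not<0\}$. These sets are closed by (ii), and $G(\hat x)\subset B$ by (v). Suppose that $x\in\operatorname{conv}\{u_1,\dots,u_n\}$ lies in no $G(u_i)$. Then $\Psi(u_i,x)\le-te$ for some $t>0$ and all $i$. Conditions (i) and (iii) give $0\le-te$, which is impossible. By Lemma 3.1 there is $x_0\in\bigcap_uG(u)$, and (1) shows that $(x_0,y(x_0))$ solves (P). □

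*Example 1.* Let $X=\mathbb R$, $K=[0,1]$, $E=\{1,2\}$, $C=\mathbb R^2_+$, $F(x,1)=(3+x,x)$ and $F(x,2)=(-x,3-x)$. Then $T(x)=E$, and (H) and (S) hold. Inequality (1) forces $\eta(u,x)=u-x$, so (iv) fails. Thus Theorem 3.2 is not contained in [6, Theorem 3.3].

The proof of the next theorem adapts a familiar scalar descent argument; see [2, Chapter VI].

**Theorem 3.3.** *A convex problem has a solution in each of the following cases:*

(a) *(S) holds and every reply is proper;*

(b) *(S) holds and every $T(x)$ is finite;*

(c) *$T$ is continuous and $\dim Z=1$;*

(d) *$T$ is continuous and $K$ is a line segment.*

*Proof.* For (a) and (c), let $(x_0,y_0)$ minimize $\ell\circ F$ on the compact set $\Gamma$. Suppose that $F(u,y_0)<F(x_0,y_0)$ for some $u\in K$. By convexity, $D:=F'(x_0,y_0)(u-x_0)<0$. Let $x_n:=x_0+t_n(u-x_0)$ with $t_n=1/n$. Since $F'$ is uniformly continuous, every sequence $y_n\to y_0$ in $E$ satisfies
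$$F(x_n,y_n)=F(x_0,y_n)+t_nD+o(t_n).\tag{2}$$
As $\ell(D)<0$, minimality is contradicted once we find $y_n\in T(x_n)$ with $y_n\to y_0$ and
$$F(x_0,y_n)-F(x_0,y_0)\le o(t_n)e.\tag{3}$$
In case (c), continuity gives $y_n\in T(x_n)$ tending to $y_0$, and (3) holds because $y_0$ maximizes $F(x_0,\cdot)$. In case (a), take $y_n$ from Lemma 2.4. Applying (2) to $(y_n)$ and to the constant sequence $y_0$, we get $F(x_0,y_n)-F(x_0,y_0)\ge-o(t_n)e$. Properness gives (3).

For (b), we show that each $y\in T(x)$ is proper. By (S), finiteness and the closedness of $C$, there is $t_0>0$ such that no $y'\in T(x)\setminus\{y\}$ satisfies $F(x,y')\ge F(x,y)-t_0e$. Let $F(x,v)\ge F(x,y)-te$. If $t\le t_0$, the reply dominating $v$ in Lemma 2.4 must be $y$, so $F(x,v)\le F(x,y)$. If $t>t_0$, the required estimate follows from the boundedness of $F(x,E)$.

For (d), identify $K$ with an interval $[a,b]$ and suppose that there is no solution. Let $\Gamma_+$ (respectively $\Gamma_-$) consist of the pairs $(x,y)\in\Gamma$ with $F(u,y)<F(x,y)$ for some $u>x$ (respectively $u<x$) in $K$. These sets are relatively open and cover $\Gamma$. They are disjoint by convexity, so both are compact. The projection of $\Gamma_+$ to $K$ is therefore closed, and it is open by lower semicontinuity of $T$. It contains $a$ but not $b$, a contradiction. □

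## 4 Nonexistence results for cone saddle points

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of $\mathbb R^2$. Fix a smooth function $\beta:\mathbb R\to[0,1]$ with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1/2,\infty)$.

**Theorem 4.1.** *Let $\dim Z\ge3$. There is a convex problem that satisfies (S) and has no solution. In it, $K$ is a disc in $\mathbb R^2$, $E$ is the unit circle, each $F(\cdot,y)$ is $C^\infty$, and each $T(x)$ is a closed arc or the whole circle.*

Up to a term independent of $y$, we place the payoff of $y$ on a generator of $C$, at height $1+\langle x,y\rangle$. A slight bending of the cone makes the payoffs of positive height incomparable and those of negative height dominated. A further perturbation separates the two payoffs of height zero.

*Proof.* **Step 1: the function.** Let $Z_0$ be a three-dimensional subspace containing $e$. Choose a linear functional on $Z_0$ that is positive on $(C\cap Z_0)\setminus\{0\}$ and equals $1$ at $e$. Identifying its kernel with $\mathbb R^2$, we have
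$$Z_0=\mathbb R\times\mathbb R^2,\qquad e=(1,0),\qquad C\cap Z_0=\{(t,\zeta):t\ge N(\zeta)\},$$
where $N$ is the gauge of a compact convex neighborhood of $0$. After rescaling, $\kappa|\zeta|\le N(\zeta)\le|\zeta|$ for some $\kappa\in(0,1]$. Put $\mu(t,\zeta):=t-N(\zeta)$. For $z\in Z_0$, we have $z\ge0$ if and only if $\mu(z)\ge0$, and $z>0$ if and only if $\mu(z)>0$. The function $\mu$ is concave, positively homogeneous, and 1-Lipschitz for the norm $|t|+|\zeta|$, which we use on $Z_0$.

Set
$$R:=12/\kappa^2,\quad \delta:=\kappa/(52R),\quad K:=\{|x|\le R\},\quad E:=\{|y|=1\},$$
$$w(y):=y/N(y),\qquad s=s(x,y):=1+\langle x,y\rangle,\qquad I(x):=\{y\in E:s(x,y)\ge0\},$$
and define
$$F(x,y):=\bigl(s-\delta s^2+2\delta|x|^2,\ \ s\,w(y)-x+g(x,y)\bigr).$$
The smooth map $g:\mathbb R^2\times E\to\mathbb R^2$ is chosen in Steps 3 and 4. Its first and second derivatives in $x$ will have norm at most $\delta$, and the following will hold for each $x\in K$:

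(A) $F(x,y)\not\le F(x,y')$ for all distinct $y,y'\in I(x)$;

(B) for each $y\in E\setminus I(x)$ there is $y^*\in E$ with $s(x,y^*)=0$ and $F(x,y)<F(x,y^*)$.

Together, (A) and (B) give $T(x)=I(x)$ and (S).

**Step 2: convexity and absence of solutions.** For $k\in\mathbb R^2$,
$$\mu\bigl(F''(x,y)(k,k)\bigr)\ge-2\delta\langle k,y\rangle^2+4\delta|k|^2-\delta|k|^2\ge\delta|k|^2.\tag{4}$$
Hence $F(\cdot,y)$ is $C$-convex, and the problem is convex.

Let $L_yk:=(\langle k,y\rangle,\ \langle k,y\rangle w(y)-k)$. Then $\|L_y\|\le3/\kappa$ and
$$\mu(L_yy)=1-N(w(y)-y)=N(y)\ge\kappa .$$
For $x\in K$, put $d=d(x,y):=y+2x/R^2$. Since $|d-y|\le\kappa^2/6$, we have $\mu(L_yd)\ge\kappa/2$. Moreover,
$$\|F'(x,y)d-L_yd\|\le\delta\,(2(1+R)+4R+1)\,|d|\le13\delta R=\kappa/4 .$$
Therefore
$$\mu\bigl(F'(x,y)d(x,y)\bigr)\ge\kappa/4.\tag{5}$$
If $|x|=R$ and $y\in I(x)$, then $\langle d,x\rangle=s+1>0$. So, for all $x\in K$ and $y\in I(x)$, the point $x-td$ lies in $K$ for small $t>0$. By (5), $F(x-td,y)<F(x,y)$ for small $t>0$. Thus (P) has no solution.

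**Step 3: the direction of the perturbation.** For distinct $y,y'\in I(x)$, write $s,s'$ for the corresponding values of $s$, and put
$$\zeta:=sw(y),\qquad \zeta':=s'w(y'),\qquad \Delta:=g(x,y')-g(x,y).$$
Property (A) says that
$$N(\zeta'-\zeta+\Delta)>(1-\delta(s+s'))(s'-s).\tag{6}$$
We have $\delta(s+s')<1$ and $s'-s=N(\zeta')-N(\zeta)\le N(\zeta'-\zeta)$. Consequently, (6) holds whenever
$$|\Delta|<\delta(s+s')N(\zeta'-\zeta).\tag{7}$$
For $|x|\le1$ we set $g(x,\cdot)=0$. Here $I(x)=E$ and $s(x,\cdot)$ has at most one zero. Hence $s+s'>0$ and $\zeta\ne\zeta'$, so (7) holds. Property (B) is vacuous.

Let $\Omega:=\{|x|>1\}$. For $x\in\Omega$, let $\theta=\theta(x,y)\in(-\pi,\pi]$ be the oriented angle from $-x$ to $y$, and put $\alpha:=\arccos(1/|x|)\in(0,\pi/2)$. Then $s=1-|x|\cos\theta$, and $I(x)=\{|\theta|\ge\alpha\}$ has endpoints $y_\pm$ at $\theta=\pm\alpha$. Let $n(x)$ be the unit vector at $\theta=\pi/2$. We say that a linear functional $\lambda$ *supports $N$ at $y$* if $\lambda\le N$ and $\lambda(y)=N(y)$.

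We claim that there is a smooth map $a:\Omega\to\mathbb R^2$ with $\langle a(x),n(x)\rangle>0$ and the following property. For each compact $Q\subset\Omega$ there is $\rho\in(0,1)$ such that
$$\operatorname{sgn}(\theta)\,\lambda(a(x))\ge0\quad\text{if } x\in Q,\ 0\le s(x,y)\le\rho,\text{ and }\lambda\text{ supports }N\text{ at }y.\tag{8}$$

Given $x\in\Omega$, choose $b_\pm\in E$ with
$$-\alpha<\theta(x,b_-)<0<\theta(x,b_+)<\alpha,\qquad |b_\pm-y_\pm|<\kappa/2 .$$
With $b_\pm$ fixed, these inequalities persist on a neighborhood of $x$. On that neighborhood take $a:=w(b_+)-w(b_-)$, so that $\langle a,n\rangle>0$.

Suppose that $\alpha\le\theta(x,y)<\pi/2$ and $|y-y_+|<\kappa/2$, and let $\lambda$ support $N$ at $y$. Then $\lambda(b_+)\ge\kappa-|y-b_+|>0$. If $\lambda(b_-)<0$, it follows that $\lambda(a)>0$. Otherwise, write $w(b_+)=p\,w(b_-)+q\,w(y)$. The order of the three angles gives $p,q\ge0$, and applying $N$ gives $p+q\ge1$. Since $0\le\lambda(w(b_-))\le1$,
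$$\lambda(w(b_+))=p\lambda(w(b_-))+q\ge\lambda(w(b_-)).$$
Thus $\lambda(a)\ge0$ in both cases. By symmetry, $\lambda(a)\le0$ for the corresponding points $y$ near $y_-$.

Glue these constant vectors by a smooth partition of unity on $\Omega$. The sign conditions are preserved. As $s\downarrow0$, we have $|\theta|\to\alpha$ uniformly for $x\in Q$, so (8) follows.

**Step 4: the size of the perturbation.** The function $\chi(x,y):=\beta(\sin\theta/\sin\alpha)$ is smooth on $\Omega\times E$. Fix a compact set $Q\subset\Omega$ and take $\rho$ from (8). We show that there is $\tau_Q>0$ such that (A) and (B) hold for
$$g(x,\cdot)=\tau\chi(x,\cdot)a(x),\qquad x\in Q\cap K,\quad 0<\tau\le\tau_Q .$$
For (A) there are three cases.

*Case 1: $\max(s,s')>\rho$.* Since $\zeta=|\zeta|y$, $\zeta'=|\zeta'|y'$ and $|w|\ge1$,
$$2|\zeta'-\zeta|\ge\max(|\zeta|,|\zeta'|)\,|y'-y|\ge\rho|y'-y| .$$
The right side of (7) is thus at least $\delta\kappa\rho^2|y'-y|/2$. The left side is at most $\tau|y'-y|$ times a constant depending on $Q$. So (7) holds for small $\tau_Q$.

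In the remaining cases $s,s'\le\rho<1$. Both angles then have absolute value in $[\alpha,\pi/2)$, and $\chi$ equals $1$ at a positive angle and $0$ at a negative one.

*Case 2: the angles have the same sign.* Then $\Delta=0$, $s+s'>0$ and $\zeta\ne\zeta'$, so (7) holds.

*Case 3: the angles have opposite signs.* Let $j=\pm1$ be the sign of the angle of $y'$. Then $\Delta=j\tau a(x)$. If $\lambda$ supports $N$ at $y'$, (8) gives
$$N(\zeta'-\zeta+\Delta)\ge\lambda(\zeta')-\lambda(\zeta)+\lambda(\Delta)\ge s'-s .$$
This proves (6) when $s'>s$. Also $j\langle\zeta'-\zeta+\Delta,n(x)\rangle>0$, so the left side of (6) is positive. This proves (6) when $s'\le s$.

For (B), let $|\theta(x,y)|<\alpha$, so that $s<0$. Take $y^*=y_+$ if $\theta>0$, and $y^*=y_-$ otherwise. Then
$$\mu\bigl(F(x,y^*)-F(x,y)\bigr)\ge\delta s^2-|g(x,y^*)-g(x,y)| .$$
The last term vanishes unless $0<\sin\theta<\frac12\sin\alpha$. In that range $|s|$ is bounded away from zero, uniformly for $x\in Q$. Hence (B) holds for small $\tau_Q$.

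Finally, let $(\psi_k)_{k\ge1}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports $Q_k\subset\Omega$. Put
$$g:=\sum_k\tau_k\psi_k\chi a,$$
extending each term by zero. Choose $0<\tau_k\le\tau_{Q_k}$ so small that all derivatives of the $k$-th term up to order $k+1$ have norm at most $2^{-k}\delta$. Then $g$ is smooth, has the required bounds, and vanishes for $|x|\le1$. For $x\in\Omega$, the number $\sum_k\tau_k\psi_k(x)$ is positive and is at most $\tau_{Q_i}$ for some $i$ with $x\in Q_i$. Thus (A) and (B) hold throughout $K$. □

*Remark 2.* By Lemma 2.4 and Theorem 3.3(d), the disc cannot be replaced by a segment. By Theorem 3.3(a), every example of this kind has an improper reply.

The remaining examples are affine in the first variable. Their strategies are affine maps, each marked with the point to which it is to be a reply.

**Lemma 4.2.** *Let $K\subset\mathbb R^2$ be a closed disc and $Z_0$ a finite-dimensional subspace of $Z$. Let $\hat E$ be a compact set of triples $y=(x_y,z_y,A_y)\in K\times Z_0\times\mathcal L(\mathbb R^2,Z_0)$ with nonempty fibers $\hat E_x:=\{y:x_y=x\}$. Put $\hat F(x,y):=z_y+A_y(x-x_y)$. Suppose that, for each $x\in K$,*

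(a) *for every $y\in\hat E\setminus\hat E_x$ there is $v\in\hat E_x$ with $\hat F(x,y)<z_v$;*

(b) *no $y,v\in\hat E_x$ satisfy $z_y<z_v$.*

*Then $\hat F$ defines a convex problem on $K\times\hat E$ with $T(x)=\hat E_x$. It satisfies (S) if $z_y\not\le z_v$ for all distinct $y,v$ in a common fiber.*

*Proof.* The problem is clearly convex, and (a) gives $T(x)\subset\hat E_x$. Let $y\in\hat E_x$ and $z_y\le\hat F(x,v)$. If $v\notin\hat E_x$, then (a) contradicts (b). So $v\in\hat E_x$, and both assertions follow. □

**Theorem 4.3.** *Let $\dim Z\ge3$. There is a convex problem that satisfies (S) and has no solution, with $K$ a disc, $Y$ finite-dimensional, and the payoff affine in the first variable. If $C$ is polyhedral, in particular if $C=\mathbb R^m_+$ with $m\ge3$, it can be chosen so that every $T(x)$ is at most countable.*

*Proof.* We keep the notation of Theorem 4.1. By (4) and Taylor's formula with integral remainder,
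$$F(x',y)+F'(x',y)(x-x')<F(x,y)\qquad(x\ne x').\tag{9}$$
By (9), (A) and (B), Lemma 4.2 applies to the triples $(x,F(x,y),F'(x,y))$ with $y\in I(x)$, and it gives (S). The feasible direction $-d(x,y)$ and (5) exclude a solution. This proves the first assertion.

Now let $C$ be polyhedral. We let the strategies move slightly with $x$, so that they merge into countably many wherever $s>0$.

The map $w$ is smooth on each of finitely many closed arcs covering $E$. Choose a smooth 1-periodic map $\gamma:\mathbb R\to E$ that induces a homeomorphism $\mathbb R/\mathbb Z\to E$ and has all derivatives zero at the parameters of the endpoints of these arcs. Then $F(x,\gamma(t))$ is smooth in $(x,t)$. Write $s[x,t]:=s(x,\gamma(t))$. Let $M$ be a Lipschitz constant of $s[x,\cdot]$ for all $x\in U:=\{|x|<R+1\}$. Take $k_0$ so large that
$$\frac1{k+1}+\frac1{(k+1)^3}+M2^{1-k}\le\frac1k\qquad(k>k_0).\tag{10}$$

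For a binary sequence $\omega=(\omega_k)_{k\ge1}$, put $t(\omega):=\sum_k\omega_k2^{-k}$ and $t_k(\omega):=\sum_{j<k}\omega_j2^{-j}$. For $x\in U$, define $c_k(x,\omega):=1$ if $k\le k_0$, and
$$c_k(x,\omega):=1-\beta\bigl(k^3(s[x,t_k(\omega)]-1/k)\bigr)\qquad(k>k_0).$$
Set
$$\varphi_\omega(x):=\sum_k\omega_k2^{-k}c_k(x,\omega)\in[0,1],\qquad y_\omega(x):=\gamma(\varphi_\omega(x)),\qquad f_\omega(x):=F(x,y_\omega(x)).$$
The function $\varphi_\omega$ and its first two derivatives are continuous in $(x,\omega)$, where $\omega$ carries the product topology. These derivatives are $O(\sum_{k>k_0}k^62^{-k})$. As $k_0\to\infty$, the differences $f_\omega'(x)-F'(x,y_\omega(x))$ and $f''_\omega(x)-F''(x,y_\omega(x))$ therefore tend to zero uniformly. By (4) and (5), we can fix $k_0$ so that, for all $\omega$ and all distinct $x,x'\in K$,
$$f_\omega(x')+f_\omega'(x')(x-x')<f_\omega(x),\qquad f'_\omega(x)\,d(x,y_\omega(x))>0.\tag{11}$$
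We need three facts.

*First, for $x\in K$ the point $y_\omega(x)$ determines $f'_\omega(x)$.* By (10), $c_{k+1}(x,\omega)>0$ implies $c_k(x,\omega)=1$. Suppose that $\omega,\omega'$ first differ at the index $k$, with $\omega_k=0$ and $\omega'_k=1$. Their coefficients $c_j$ agree for $j\le k$, so
$$\varphi_{\omega'}(x)-\varphi_\omega(x)\ge2^{-k}c_k(x,\omega)-\sum_{j>k}2^{-j}c_j(x,\omega)\ge0\qquad(x\in U).$$
The last inequality holds because either $c_k=1$ or all later coefficients vanish. The functions $\varphi_\omega$ are thus totally ordered on the open set $U$, so two of them that agree at $x$ have the same derivative there. If one equals $0$ and the other equals $1$ at $x$, both derivatives vanish. The chain rule gives the claim.

*Second, if $s[x,t(\omega)]\le0$, then $\varphi_\omega(x)=t(\omega)$.* Indeed, $s[x,t_k(\omega)]\le M2^{1-k}\le1/k$ for $k>k_0$, so all coefficients equal $1$.

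*Third, for fixed $x$, the sequences with $s[x,t(\omega)]>0$ yield at most countably many values $\varphi_\omega(x)$.* For such a sequence, $c_k(x,\omega)=0$ for all large $k$. Hence $\varphi_\omega(x)$ is a finite sum determined by a finite initial segment of $\omega$.

Now put
$$\hat E:=\{(x,f_\omega(x),f'_\omega(x)):x\in K,\ \omega\in\{0,1\}^{\mathbb N},\ y_\omega(x)\in I(x)\}.$$
This set is compact. By the second fact, each zero of $s(x,\cdot)$ occurs as some $y_\omega(x)$. If there is no zero, then $I(x)=E$. So all fibers are nonempty. There are at most two zeros, so the second and third facts show that the fibers are at most countable.

Condition (a) of Lemma 4.2 follows from the first inequality in (11), together with (B) when $y_\omega(x)\notin I(x)$. By the first fact, distinct triples in a fiber come from distinct points of $I(x)$. Hence (A) gives condition (b) and (S). The second inequality in (11) and the feasibility of $-d$ exclude a solution. □

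We next show that (S) cannot be weakened to continuity of $T$ in Theorem 3.2 or in Theorem 3.3(a).

**Theorem 4.4.** *Let $\dim Z\ge2$. There is a convex problem without a solution in which $T$ is continuous and every reply is proper. In it, $K$ is a disc, $Y$ is finite-dimensional, and the payoff is affine in the first variable.*

We construct a one-parameter family of convex functions, each minimized on a short crease. The crease moves transversally as the parameter varies, which makes the replies continuous. At both ends of the parameter range it shrinks to a point while rotating.

*Proof.* **Step 1: the family.** Identify $\mathbb R^2$ with $\mathbb C$, and let $K$ be the closed unit disc. Let $H_0(\xi):=1+|\xi|^2/4$ for $|\xi|\le2$, and $H_0(\xi):=|\xi|$ otherwise. This function is convex and $C^1$. Take a smooth $\psi:\mathbb C\to[0,1]$ with support in $\{|\xi|<1\}$ and $\psi=1$ on $\{|\xi|\le1/2\}$. For $\varepsilon\in(0,1)$ and $j=\pm1$, put
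$$H_j:=H_0+j\varepsilon\psi\operatorname{Im}\xi,\qquad H:=\max(H_1,H_{-1}),$$
$$D(\xi):=\{\nabla H_j(\xi):j=\pm1,\ j\operatorname{Im}\xi\ge0\}.$$
Fix $\varepsilon$ so small that both $H_j$ are convex and
$$\varepsilon\le|p|\le1\qquad\text{for all }\xi\text{ and }p\in D(\xi).\tag{12}$$
This is possible because $p=\xi/2+j\varepsilon i$ for $|\xi|\le1/2$, $p=\xi/2+O(\varepsilon)$ for $1/2\le|\xi|\le1$, and $p=\nabla H_0(\xi)$ elsewhere. The function $H$ is minimized at $0$. The multifunction $D$ has a closed graph and consists of subgradients of $H$. It is single-valued outside the real interval $(-1,1)$.

For $\sigma\in\mathbb R$, define
$$r(\sigma):=\frac{\varepsilon}{100+\sigma^2},\qquad \xi_0(\sigma):=4\bigl(\exp(i\sqrt2\,\sigma)-1\bigr),$$
$$\xi(x,\sigma):=\frac{\exp(i\sigma)\,x}{r(\sigma)}+\xi_0(\sigma),\qquad h(x,\sigma):=r(\sigma)H(\xi(x,\sigma)).$$
The convex function $h(\cdot,\sigma)$ is minimized at $q(\sigma):=-r(\sigma)\exp(-i\sigma)\xi_0(\sigma)$, and $|q|\le8r<\varepsilon/2$. Also $h=|x-q|$ when $|\xi|\ge2$, and $h=|x-q|+O(r)$ everywhere. Hence $h$ extends continuously to $K\times[-\infty,\infty]$ by $h(x,\pm\infty):=|x|$. We put $q(\pm\infty):=0$.

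We have $|r'|\le r/10$ and
$$\partial_\sigma\xi=i\xi+4i+4i(\sqrt2-1)\exp(i\sqrt2\,\sigma)-\frac{r'}r(\xi-\xi_0).\tag{13}$$
In particular,
$$\operatorname{Im}\partial_\sigma\xi\ge3-4(\sqrt2-1)-\tfrac9{10}>0\qquad\text{when }|\xi|\le1.\tag{14}$$
The function $h(x,\cdot)$ is locally Lipschitz, and $|\partial_\sigma h|\le Mr$ almost everywhere, with $M>0$ independent of $x$. Where $|\xi|>2$, this follows from $|q'|=O(r)$. Where $|\xi|\le2$, it follows because (13) is bounded there. The function $c(\sigma):=M\int_0^\sigma r$ extends continuously to $[-\infty,\infty]$, and
$$|h(x,\sigma)-h(x,\sigma')|\le|c(\sigma)-c(\sigma')|.\tag{15}$$

**Step 2: a continuous multifunction of subgradients.** For finite $\sigma$, put $\Pi(x,\sigma):=\exp(-i\sigma)D(\xi(x,\sigma))$. At the ends, put
$$\Pi(x,\pm\infty):=\{x/|x|\}\quad(x\ne0),\qquad \Pi(0,\pm\infty):=\{p:\varepsilon\le|p|\le1\}.$$
The elements of $\Pi(x,\sigma)$ are subgradients of $h(\cdot,\sigma)$ at $x$. By (12) and the formula $h=|x-q|$ for $|\xi|\ge2$, the graph of $\Pi$ over $K\times[-\infty,\infty]$ is compact. We claim that
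$$\Lambda(x):=\{(\sigma,p):\sigma\in[-\infty,\infty],\ p\in\Pi(x,\sigma)\}$$
is lower semicontinuous in $x$.

Call $(\sigma,p)\in\Lambda(x)$ *regular* if $\Pi(x,\sigma)=\{p\}$. In that case, $x_n\to x$ and $p_n\in\Pi(x_n,\sigma)$ imply $p_n\to p$. It is therefore enough to show that regular pairs are dense in each $\Lambda(x)$.

If $\sigma$ is finite and $(\sigma,p)$ is not regular, then $\xi(x,\sigma)\in(-1,1)$. By (14), $\operatorname{Im}\xi(x,\cdot)$ changes sign strictly at $\sigma$. The two elements of $\Pi(x,\sigma)$ are thus obtained as limits of regular pairs from the two sides of $\sigma$.

It remains to treat $x=0$ and $\sigma=\pm\infty$. For $0<\phi<\pi$, the set $D(4(\exp(i\phi)-1))$ is a single point $p(\phi)$. Its norm is continuous in $\phi$, tends to $\varepsilon$ as $\phi\to0$, and equals $1$ near $\pi$. So it takes every value in $(\varepsilon,1]$. For $\sigma_n:=(\phi+2\pi n)/\sqrt2$, the pair $(\sigma_n,\exp(-i\sigma_n)p(\phi))\in\Lambda(0)$ is regular. Since $\sqrt2$ is irrational, its second component accumulates at every point of the circle of radius $|p(\phi)|$, both as $n\to\infty$ and as $n\to-\infty$. This proves the claim.

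**Step 3: the problem.** The set $Z\setminus\{0\}$ is connected, so it is not covered by its disjoint relatively closed subsets $C\setminus\{0\}$ and $(-C)\setminus\{0\}$. Let $e'$ be a large multiple of a vector outside $C\cup(-C)$. Then the closed set
$$W:=\{te+t'e':|t|\le|t'|\}$$
meets $C$ only at $0$. Let $\hat E$ be the compact set of triples
$$\Bigl(x,\ \ (h(x,\sigma)+|x|^2)e+c(\sigma)e',\ \ k\mapsto\langle p+2x,k\rangle e\Bigr),\qquad x\in K,\ (\sigma,p)\in\Lambda(x).$$
For $p\in\Pi(x',\sigma)$ and $x\ne x'$, the subgradient inequality gives
$$h(x',\sigma)+|x'|^2+\langle p+2x',x-x'\rangle<h(x,\sigma)+|x|^2 .$$
This is condition (a) of Lemma 4.2. By (15), $z_v-z_y\in W$ for $y,v$ in a common fiber, which gives (b). Thus $T(x)=\hat E_x$, and $T$ is continuous by Step 2.

The set of unit vectors in $W$ is compact and disjoint from $C$. Hence $\|z\|\le\mathrm{const}\cdot\operatorname{dist}(z,C)$ on $W$. So there is $M'$ such that $z\in W$, $t\ge0$ and $z\ge-te$ imply $z\le M'te$. Every payoff $\hat F(x,v)$ is dominated by a payoff from $\hat E_x$, so all replies are proper.

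Finally, consider the reply to $x$ given by $(\sigma,p)$, and write $q=q(\sigma)$. If $|x|>|q|$, then
$$\langle p+2x,q-x\rangle\le h(q,\sigma)-h(x,\sigma)+2|x|(|q|-|x|)<0,$$
so $q\in K$ is strictly better than $x$ against this reply. If $|x|\le|q|<\varepsilon/2$, then $x$ is interior to $K$, and $p+2x\ne0$ because $|p|\ge\varepsilon$. A short step in the direction $-(p+2x)$ is then strictly better. Hence (P) has no solution. □

Theorems 3.2, 3.3(c), 4.1 and 4.4 give the following classification.

**Corollary 4.5.** *Let $C$ be any closed solid pointed convex cone in a normed space $Z\neq\{0\}$.*

(a) *Every convex problem over $(Z,C)$ that satisfies (S) has a weak $C$-saddle point if and only if $\dim Z\le2$. The same equivalence holds for the larger class of problems satisfying (H) and (S).*

(b) *Every convex problem over $(Z,C)$ with continuous $T$ has a weak $C$-saddle point if and only if $\dim Z=1$.*

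*Remark 3.* For closed cones, part (a) says that (S) can replace condition (iv) in [6, Theorem 3.3], or single-valuedness in [6, Corollary 3.5], exactly when $\dim Z\le2$. For convex problems with $C=\mathbb R^m_+$ and $m\ge3$, Theorems 3.3(b) and 4.3 give a second exact boundary: under (S), finite reply sets guarantee a saddle point, and countable ones do not.

## References

[1] J. M. Borwein and D. Zhuang, Super Efficiency in Vector Optimization, *Trans. Amer. Math. Soc.* (1993), **338**, 105–122.

[2] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam (1976).

[3] K. Fan, A Generalization of Tychonoff's Fixed Point Theorem, *Math. Ann.* (1961), **142**, 305–310.

[4] A. M. Geoffrion, Proper Efficiency and the Theory of Vector Maximization, *J. Math. Anal. Appl.* (1968), **22**, 618–630.

[5] K. R. Kazmi and S. Khan, Existence of Solutions for a Vector Saddle Point Problem, *Bull. Austral. Math. Soc.* (2000), **61**, 201–206.

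[6] K. Kimura, Existence Results for Cone Saddle Points by Using Vector Variational-like Inequalities, *Nihonkai Math. J.* (2004), **15**, 23–32.

[7] K. Kimura and T. Tanaka, Existence Theorems of Saddle Points for Vector Valued Functions, in "Proceedings of the Second International Conference on Nonlinear Analysis and Convex Analysis", Yokohama Publishers (2003), 169–178.

[8] S. J. N. Mosconi, A Differential Characterisation of the Minimax Inequality, *J. Convex Anal.* (2012), **19**, 185–199.

[9] J. W. Nieuwenhuis, Some Minimax Theorems in Vector-Valued Functions, *J. Optim. Theory Appl.* (1983), **40**, 463–475.

[10] B. O'Neill, Induced Homology Homomorphisms for Set-Valued Maps, *Pacific J. Math.* (1957), **7**, 1179–1184.

[11] B. Ricceri, On a Minimax Theorem: an Improvement, a New Proof and an Overview of its Applications, *Minimax Theory Appl.* (2017), **2**, 99–152.

[12] A. Sterna-Karwat, Semicontinuity of Multifunctions Connected with Optimization with Respect to Cones, *J. Austral. Math. Soc. (Series A)* (1986), **40**, 183–193.

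[13] W. L. Strother, On an Open Question Concerning Fixed Points, *Proc. Amer. Math. Soc.* (1953), **4**, 988–993.

[14] T. Tanaka, Generalized Semicontinuity and Existence Theorems for Cone Saddle Points, *Appl. Math. Optim.* (1997), **36**, 313–322.

[15] T. Tanino and Y. Sawaragi, Stability of Nondominated Solutions in Multicriteria Decision-Making, *J. Optim. Theory Appl.* (1980), **30**, 229–253.
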